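\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\apart}[1]{\medskip\begin{center}{\bf #1}\end{center}}

\begin{document}

\title[Durbin-Watson bounds under feedback]
{A finite-sample bounds test of Durbin-Watson type for Gaussian regressions with arbitrary feedback}
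\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Durbin-Watson bounds give a finite-sample test of serial correlation in a Gaussian regression with fixed regressors. We construct bounds of the same kind for regressors that depend on the past in an arbitrary and unknown way. Under Gaussian noise, two explicit statistics enclose, outside an event of known small probability, a variable whose null distribution is exactly Student. The resulting test keeps its level in finite samples under every feedback rule, whereas the tests of Durbin-Watson and of Durbin can reject a true null hypothesis with probability tending to one. For stable Gaussian linear systems with non-collinear regressors, its null rejection probability approaches the nominal level faster than any power of the sample size. Under a homogeneity condition, which we verify for nondegenerate linear systems with stable or unit roots and suitable deterministic terms, it is asymptotically equivalent to Durbin's test and has optimal local power under Gaussian noise. We also show that no useful test is exactly similar under all feedback rules, and that no test valid under feedback is optimal for all designs.
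\end{abstract}

\maketitle

\section{INTRODUCTION}

The test of Durbin and Watson \cite{DW} owes its success to a finite-sample guarantee. With Gaussian noise and any fixed design, their statistic lies between two variables whose null distributions are known. The guarantee is lost when a regressor depends on past observations, and Nerlove and Wallis \cite{NW} showed how misleading the statistic can then be. Durbin \cite{Durbin} proposed large-sample substitutes, which were extended by Breusch \cite{Breusch} and Godfrey \cite{Godfrey}. Inder \cite{Inder} and King and Wu \cite{KW} studied approximate critical values. Bercu and Pro\"ia \cite{BP} used martingales to obtain the almost sure behavior and the asymptotic normality of the statistic in the stable first-order autoregression. Their analysis was carried over to higher orders \cite{Proia} and to adaptive tracking \cite{BPV}, and related lag-order tests are known to tolerate unit and explosive roots \cite{Nielsen}. All these results are asymptotic, and each of them restricts the mechanism that produces the regressors.

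Finite-sample procedures exist when the regressors are lags of the dependent variable together with fixed covariates \cite{Dufour}, \cite{DT}, \cite{KD}. They rest on a complete model for the data, as does the approximate conditioning of Barber and Janson \cite{BJ}. Unmodelled feedback is allowed by the sign methods of Campbell and Dufour \cite{CaD} and Coudin and Dufour \cite{CoD}, which eliminate nuisance parameters by projection and do not attain the Gaussian power bound. To our knowledge, no test of serial correlation has been shown both to keep its level in finite samples under unmodelled feedback and to match the power of Durbin's test.

We construct such a test for the stochastic regression defined, for $1\leq t\leq n$, by
\begin{equation}
\label{MODEL}
\left\{
\begin{array}{ccccc}
X_t & = & \theta'\Phi_t & + & \veps_t, \vspace{1ex}\\
\veps_t & = & \rho\,\veps_{t-1} & + & V_t.
\end{array}
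\right.
\end{equation}
The only requirement on the regressor $\Phi_t\in\dR^d$ is that it be determined before $V_t$ is drawn. It may contain lags, nonlinear functions of the past, trends or controls. The choice $\Phi_t=X_{t-1}$ gives the model of \cite{BP}.

The idea is to look for predictable weights $(w_t)$ such that
\begin{equation}
\label{GOAL}
\sum_t w_t^2=1 \hspace{1cm}\text{and}\hspace{1cm} \sum_t w_t\Phi_t\approx 0.
\end{equation}
For Gaussian noise and $\rho=0$, the first constraint makes $\sum w_t\veps_t$ exactly Gaussian. The second makes it almost observable. Each constraint has its own history. Fixing the quadratic variation is a device of sequential analysis, see Lai and Siegmund \cite{LS} and, for exact normality, Konev \cite{Konev}. Predictable weights that offset the regressors appear in the online debiasing of Deshpande et al.\ \cite{DMST} and Khamaru et al.\ \cite{KDLMW}. The new ingredient is a rule that ties the two constraints together. The squared imbalance is never allowed to exceed the unspent variance, so that spending the variance also removes the imbalance.

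Section 2 shows that the classical tests fail under feedback and that exact similarity cannot be reached. Section 3 contains the construction, its finite-sample validity and the sharpness of the bounds. Section 4 relates the bounds to the Durbin-Watson statistic and studies their power. Section 5 discusses the limits of the results. Appendices A, B and C contain the proofs for Sections 2, 3 and 4.

\section{ON THE CLASSICAL TESTS UNDER FEEDBACK}

We observe $(\Phi_t,X_t)$ for $1\leq t\leq n$, and we set $\veps_0=0$ and $\Phi_0=0$. For some filtration $(\cF_t)$, the vector $\Phi_t$ is $\cF_{t-1}$-measurable and $V_t$ is $\cF_t$-measurable. The model may change with $n$. We use two assumptions on the noise, in which $\sigma>0$.
\begin{itemize}
\item[(G)] Given $\cF_{t-1}$, the variable $V_t$ has the $\cN(0,\sigma^2)$ distribution.
\item[(M)] $\dE[V_t|\cF_{t-1}]=0$, $\dE[V_t^2|\cF_{t-1}]=\sigma^2$ and $\dE[V_t^4|\cF_{t-1}]\leq\mu\sigma^4$, for a fixed constant $\mu$.
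\end{itemize}
A \emph{design} is a sequence of Markov kernels giving the law of $\Phi_t$ given the earlier observations. It is held fixed when $\theta$ and $\rho$ vary. We write $F$ for the standard normal distribution function and $z_\alpha=F^{-1}(1-\alpha)$, where $0<\alpha<1$.

Let $\bar\theta$ be the least squares estimator on the whole sample and let $\bar\veps_t=X_t-\bar\theta'\Phi_t$, with $\bar\veps_0=0$. The Durbin-Watson statistic is
$$
\wh D_n=\frac{\sum_{t=2}^n(\bar\veps_t-\bar\veps_{t-1})^2}{\sum_{t=1}^n\bar\veps_t^{\,2}}.
$$
Durbin's statistic $H_n$ is the $t$-ratio of $\bar\veps_{t-1}$ in the regression of $\bar\veps_t$ on $\Phi_t$ and $\bar\veps_{t-1}$. Its square is a version of the first-order Breusch-Godfrey statistic. One regressor is enough to make both statistics diverge under the null hypothesis.

\begin{thm}
\label{THM_FAIL}
Assume \textnormal{(G)}, $d=1$, $\theta=\rho=0$ and $\sigma=1$. There is a sequence of designs for which $\sqrt n\,(2-\wh D_n)$ and $H_n$ tend to $+\infty$ in probability.
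\end{thm}

One might hope for another statistic whose null distribution is the same for all designs. The next result shows that it would be useless.

\begin{thm}
\label{THM_NOSIM}
Assume \textnormal{(G)} with $\sigma$ known. Suppose that a possibly randomized test rejects with probability exactly $\alpha$ when $\rho=0$, for every $\theta$ and every design. Then, under any design for which $\Phi_1,\ldots,\Phi_n$ are almost surely nonzero, it rejects with probability $\alpha$ for every $\rho$.
\end{thm}

\begin{proof}
See Appendix A for both results.
\end{proof}

A useful test that is valid under feedback must therefore be conservative for some designs, as the original bounds test is.

\section{ON THE FINITE-SAMPLE BOUNDS}

Fix a real number $\kappa>0$ and positive integers $n_0,\nu,m$ with $n_0+(\nu+1)m\leq n$. The first $n_0$ dates form a pilot sample. They are followed by $\nu$ blocks $\cB_1,\ldots,\cB_\nu$ of $m$ dates each, and the remaining dates form the main block $\cB_0$. The last $m$ dates of any block are called \emph{closing dates}. The other dates of $\cB_0$ are called \emph{tracking dates}. Let
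$$
G_0=\sum_{t\leq n_0}\Phi_t\Phi_t',\hspace{1cm} G_1=\sum_{t>n_0}\Phi_t\Phi_t',\hspace{1cm} G=G_0+G_1.
$$
Let $\wt\theta$ be the least squares estimator on the pilot sample. Set $\wt\veps_t=X_t-\wt\theta'\Phi_t$ for all $t\geq1$, $\wt\veps_0=0$, and
$$
\wt\pi=G_0^{-1}\sum_{t\leq n_0}\Phi_t\wt\veps_{t-1},\hspace{0.8cm}
u_t=\wt\veps_{t-1}-\wt\pi'\Phi_t,\hspace{0.8cm}
\wt v=\frac1{n_0}\sum_{t\leq n_0}u_t^2.
$$
Thus $u_t$ is the part of the lagged residual that the regressors do not explain. Finally, let $\varphi_t=\sqrt\kappa\,G_0^{-1/2}\Phi_t$.

The weights are computed block by block. Each block starts with the \emph{imbalance} $R=0\in\dR^d$ and the \emph{budget} $K=1$. At date $t$, form the interval
\begin{equation}
\label{DEFJ}
J_t=\big\{w\in\dR \ :\ |R+w\varphi_t|^2\leq K-w^2\big\}
\end{equation}
and choose $w_t$ as follows.
\begin{itemize}
\item At a tracking date, $w_t$ is the point of $J_t$ nearest to $u_t/\sqrt{n\wt v}$.
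\item At a closing date other than the last one, $w_t$ is the point of $J_t$ farthest from $0$, the positive one in case of a tie.
\item At the last date of the block, $w_t=\sqrt K$.
\end{itemize}
Then replace $R$ by $R+w_t\varphi_t$ and $K$ by $K-w_t^2$. By induction, $|R|^2\leq K$ before each choice, so $J_t$ is a compact interval containing $0$. If $G_0$ is singular or $\wt v=0$, take instead $w_t=1$ at the last date of each block and $w_t=0$ elsewhere. In all cases,
\begin{equation}
\label{UNIT}
w_t \text{ is $\cF_{t-1}$-measurable}\hspace{0.6cm}\text{and}\hspace{0.6cm}\sum_{t\in\cB_j}w_t^2=1\quad (0\leq j\leq\nu).
\end{equation}

Our pivot is the unobservable ratio $T_n=N_0/s$, where
$$
N_j=\sum_{t\in\cB_j}w_t\veps_t\hspace{1cm}\text{and}\hspace{1cm} s^2=\frac1\nu\sum_{j=1}^\nu N_j^2.
$$
Let $\wh\theta$ be the least squares estimator on the dates $t>n_0$. Define $\wh N_j$, $\wh s$ and $\wh T_n=\wh N_0/\wh s$ in the same way, with $X_t-\wh\theta'\Phi_t$ in place of $\veps_t$. Set
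$$
\Delta_j=\sum_{t\in\cB_j}w_t\Phi_t,\hspace{1cm}
\Lambda=2\log\frac{\det G}{\det G_0}+\frac\nu2,
$$
$$
r^2=\Lambda\max_{0\leq j\leq\nu}\Delta_j'G_1^{-1}GG_1^{-1}\Delta_j.
$$
The lower and upper bounds are the statistics
\begin{equation}
\label{BOUNDS}
T_n^{\pm}=\wh T_n\pm2r\big(1+|\wh T_n|\big).
\end{equation}
We put $T_n^\pm=\pm\infty$ if $G_0$ or $G_1$ is singular, if $\wt v=0$, or if $r\geq1/2$. In the remaining case, if $\wh s=0$, both bounds equal $\wh T_n$, which is infinite with the sign of $\wh N_0$, or zero if $\wh N_0=0$.

\begin{thm}
\label{THM_EXACT}
Assume \textnormal{(G)} and $\rho=0$. Whatever $n$, $d$, $\theta$, $\sigma$, the tuning constants and the predictable regressors, $T_n$ has exactly the Student distribution with $\nu$ degrees of freedom, and
\begin{equation}
\label{ENCLOSE}
\dP\big(T_n^-\leq T_n\leq T_n^+\big)\geq1-2e^{-\nu/4}.
\end{equation}
Consequently, if $\alpha>2e^{-\nu/4}$ and $q$ is the quantile of order $1-\alpha+2e^{-\nu/4}$ of this distribution, then
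\begin{equation}
\label{LEVEL}
\dP(T_n^->q)\leq\alpha.
\end{equation}
\end{thm}

We reject $\cH_0:``\rho=0"$ in favor of $\rho>0$ when $T_n^->q$, and in favor of $\rho<0$ when $T_n^+<-q$. The bilateral test rejects in either case, with $q$ of order $1-\alpha/2+e^{-\nu/4}$. Samples for which the bounds straddle the critical value form the inconclusive region, where $\cH_0$ is not rejected.

\begin{rem}
If $\rho=\rho_0$, the pairs $(\Phi_t-\rho_0\Phi_{t-1},X_t-\rho_0X_{t-1})$, $t\geq2$, satisfy \eqref{MODEL} with uncorrelated errors. Under \textnormal{(G)}, Theorem \ref{THM_EXACT} therefore gives a finite-sample test of the hypothesis $``\rho=\rho_0"$ considered in \cite{BP}, and by inversion a confidence set for $\rho$. No parameter value has to be excluded.
\end{rem}

In all the asymptotic statements below, we take
\begin{equation}
\label{TUNING}
n_0=\Big\lfloor\frac n{\log n}\Big\rfloor,\hspace{0.8cm}\nu=\lfloor n^{1/4}\rfloor,\hspace{0.8cm} m=\Big\lfloor\frac{n_0}\nu\Big\rfloor,\hspace{0.8cm}\kappa=n^{2/3},
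\end{equation}
and $d$ is fixed. We first show that the bounds are extremely tight under the following excitation condition. It is verified for stable Gaussian linear systems in Theorem \ref{THM_LINEAR}.
\begin{itemize}
\item[(E)] There are constants $c,C>0$ such that, for every $n$ and every set $W$ of $\ell$ consecutive dates, all the eigenvalues of $\sum_{t\in W}\Phi_t\Phi_t'$ lie in $[c\ell,C\ell]$ with probability at least $1-Ce^{-c\ell}$.
\end{itemize}

\begin{thm}
\label{THM_SHARP}
Assume \textnormal{(G)}, \textnormal{(E)} and $\rho=0$. For $n$ large enough, with probability at least $1-\exp(-n^{3/10})$, the three statistics $T_n^-$, $\wh T_n$ and $T_n^+$ lie within $\exp(-n^{1/3})$ of $T_n$. In particular, for $n$ large enough,
\begin{equation}
\label{SHARP}
\alpha-3e^{-\nu/4}\leq\dP(T_n^->q)\leq\alpha.
\end{equation}
\end{thm}

Without normality, the level is preserved asymptotically and uniformly over all feedback rules, provided that one also checks that no weight of the main block is large.

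\begin{thm}
\label{THM_ROBUST}
We have
$$
\limsup_{n\rightarrow\infty}\ \sup\ \dP\Big(T_n^->q,\ \max_{t\in\cB_0}|w_t|\leq(\log n)^{-1/4}\Big)\leq\alpha,
$$
where the supremum runs over all models \eqref{MODEL} with $\rho=0$ that satisfy \textnormal{(M)} for a given $\mu$.
\end{thm}

\begin{proof}
See Appendix B for the three results.
\end{proof}

\section{ON THE DURBIN-WATSON STATISTIC AND THE POWER}

Write $U_n\prec n^a$ when $U_n=O_P(n^{a+\epsilon})$ for every $\epsilon>0$, and let $\|x\|_0^2=x'G_0^{-1}x$. The following condition (R) is imposed under $\rho=0$, with $\sigma$ fixed. Its first part limits the growth of the regressors. Its second part says that the regression of $\veps_{t-1}$ on $\Phi_t$ is homogeneous in time and leaves a nonzero residual.
\begin{itemize}
\item[(R1)] $G_0$ and $G_1$ are invertible with probability tending to one,
$$
\mathrm{tr}(G_0^{-1}G_1)+\mathrm{tr}(G_1^{-1}G_0)\prec1\hspace{0.6cm}\text{and}\hspace{0.6cm}\max_{t\leq n}\|\Phi_t\|_0^2\prec n^{-1/2}.
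$$
\item[(R2)] There are $\pi\in\dR^d$ and $\cI>0$ such that, with $\zeta_t=\veps_{t-1}-\pi'\Phi_t$,
$$
\max_{t\leq n}\Big(\Big\|\sum_{k\leq t}\Phi_k\zeta_k\Big\|_0+\Big\|\sum_{k\leq t}\Phi_k\veps_k\Big\|_0+\Big\|\sum_{k\leq t}\Phi_{k-1}\veps_k\Big\|_0\Big)\prec1,
$$
$$
\max_{t\leq n}\Big|\sum_{k\leq t}\zeta_k^2-\sigma^2\cI t\Big|\prec n^{1/2}.
$$
\end{itemize}

Under this condition, both bounds merge with the standardized Durbin-Watson statistic.

\begin{thm}
\label{THM_EQUIV}
Assume \textnormal{(M)}, \textnormal{(R)} and $\rho=0$. Then
\begin{equation}
\label{EQUIV}
T_n^\pm=\frac{\sqrt n\,(2-\wh D_n)}{2\sqrt{\cI}}+o_P(1)=H_n+o_P(1),
\end{equation}
and these statistics converge in distribution to $\cN(0,1)$. The check on the weights in Theorem \ref{THM_ROBUST} is passed with probability tending to one.
\end{thm}

As a result, protection against feedback costs nothing to first order. This holds even in comparison with tests that know the design and the variance. We say that a sequence of tests has \emph{local level $\alpha$} at $\theta$, for a given design, if the upper limit of its rejection probability is at most $\alpha$ along every sequence of parameters $(\theta+O(n^{-1/2}),\rho=0)$.

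\begin{thm}
\label{THM_POWER}
Assume \textnormal{(G)}, and consider a design for which \textnormal{(R)} holds at $(\theta,\rho=0)$. Let $h>0$. Under the alternatives $(\theta,\rho=h/\sqrt n)$,
\begin{equation}
\label{POWER}
\lim_{n\rightarrow\infty}\dP(T_n^->q)=F\big(h\sqrt{\cI}-z_\alpha\big).
\end{equation}
No sequence of tests of local level $\alpha$ at $\theta$ has a larger upper limit of power.
\end{thm}

We now verify the conditions for linear systems. Let $(\xi_t)$ be independent and identically distributed centered vectors, with identity covariance and a finite moment of order $4$. Suppose that, under $\rho=0$,
\begin{equation}
\label{SYSTEM}
Z_t=\sA Z_{t-1}+\sB\xi_t,\hspace{1cm}\Phi_t=\sC Z_{t-1},\hspace{1cm}V_t=\mathsf e'\xi_t,
\end{equation}
where $Z_0$, the matrices and the vector $\mathsf e\neq0$ are deterministic and do not depend on $n$. The matrix $\sB$ may have any rank. This covers autoregressions of any order, covariates that react to the past of $(X_t)$, integrated and cointegrated regressors, polynomial trends and seasonal dummies.

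\begin{thm}
\label{THM_LINEAR}
Assume \eqref{SYSTEM}, where $\sA$ has spectral radius at most $1$, and assume that the smallest eigenvalue of $n^{-1}\dE[G]$ has a positive lower limit. Then \textnormal{(R)} holds under the two following conditions.
\begin{itemize}
\item[(a)] Whenever $a'\Phi_t$ has bounded variance, there is $b\in\dR^d$ such that $b'\Phi_t$ is deterministic and $\dE[(a-b)'\Phi_t]\rightarrow0$.
\item[(b)] There is no $a\in\dR^d$ such that $\dE[(V_{t-1}-a'\Phi_t)^2]\rightarrow0$.
\end{itemize}
Regardless of \textnormal{(a)} and \textnormal{(b)}, condition \textnormal{(E)} holds if $(\xi_t)$ is Gaussian and $\dE[|\Phi_t|^2]$ is bounded.
\end{thm}

\begin{rem}
Condition \textnormal{(a)} asks that the regression contain the intercept or trends needed to center its stationary combinations. Condition \textnormal{(b)} says that the information on $\rho$ does not vanish. For $\Phi_t=X_{t-1}$, both hold when $0<|\theta|\leq1$, and $\cI=\theta^2$. By \eqref{EQUIV}, the squares of our bounds are then equivalent to the statistic $n(\wh D_n-2)^2/(4\bar\theta^{\,2})$ of \cite{BP}.
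\end{rem}

In stable models, the bilateral test also detects the fixed alternatives that move the limit of the Durbin-Watson statistic away from $2$.

\begin{thm}
\label{THM_FIXED}
Let $Y_t=(X_t,\Phi_t',X_{t-1},\Phi_{t-1}')'$. Assume that
$$
\max_{t\leq n}\Big\|\sum_{k=2}^tY_kY_k'-t\,\Omega\Big\|\prec n^{1/2}
$$
for a constant matrix $\Omega$ whose block associated with $(X_t,\Phi_t')$ is positive definite. Then $\wh D_n$ converges in probability to a constant $D^*$. Moreover, $T_n^-\rightarrow+\infty$ in probability if $D^*<2$, and $T_n^+\rightarrow-\infty$ in probability if $D^*>2$.
\end{thm}

Some restriction such as (R2) is unavoidable in Theorem \ref{THM_POWER}. Take $\Phi_t=(X_{t-1},y_t)'$ with $X_0=0$. For $i=1,2$, let $\cD_i$ be the design in which $y_t=(0,-1,0,1,0,-1,\ldots)_t$ for $t\leq n/2$, while the same periodic sequence is multiplied by $\sqrt{2i-1}$ for $t>n/2$.

\begin{thm}
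\label{THM_NOOPT}
Assume \textnormal{(G)} with $\sigma=1$, and let $\theta=(0,\sqrt2)'$ and $h>0$. Under $\cD_i$, the best limiting power against $(\theta,\rho=h/\sqrt n)$ among tests of local level $\alpha$ is $F(h\sqrt{i/(i+1)}-z_\alpha)$. There are a number $\alpha^*>\alpha$ and a design $\cD^*$, which chooses between $\cD_1$ and $\cD_2$ at mid-sample, with the following property. Every sequence of tests that has local level $\alpha$ and attains the best power under both $\cD_1$ and $\cD_2$ rejects with probability tending to $\alpha^*$ under $\cD^*$ and $(\theta,\rho=0)$. So does Durbin's test.
\end{thm}

\begin{proof}
See Appendix C for the five results.
\end{proof}

\section{CONCLUSION}

A finite-sample bounds test for serial correlation does not require fixed regressors, nor any model for them. Under Gaussian noise, it is enough that they be predictable. Under (E) the bounds are tight beyond all polynomial orders, and under (R) they lose no local power. Theorems \ref{THM_NOSIM} and \ref{THM_NOOPT} show that neither exact similarity nor optimality can hold for all designs.

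The finite-sample guarantee uses normality, as did that of Durbin and Watson. For other noises our guarantee is uniform but asymptotic. Explosive regressors are covered by the level guarantee, but we prove nothing about power in that case. Finally, the tuning \eqref{TUNING} was chosen to keep the proofs short. Theorem \ref{THM_EXACT} holds for any tuning, and we have not studied which one is best in moderate samples.

\section*{Appendix A}
\begin{center}
{\small PROOFS OF THE RESULTS ON THE CLASSICAL TESTS}
\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

We first record three identities. With $\delta=\bar\theta-\theta$, we have $\sum\bar\veps_t^{\,2}=\sum\veps_t^2-\delta'G\delta$ and
\begin{equation}
\label{ID1}
1-\frac{\wh D_n}2=\frac{\sum\bar\veps_t\bar\veps_{t-1}+(\bar\veps_1^{\,2}+\bar\veps_n^{\,2})/2}{\sum\bar\veps_t^{\,2}},
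\end{equation}
\begin{equation}
\label{ID2}
\sum\bar\veps_t\bar\veps_{t-1}=\sum\Big(\veps_t\veps_{t-1}-\delta'\Phi_t\veps_{t-1}-\delta'\Phi_{t-1}\veps_t+\delta'\Phi_t\Phi_{t-1}'\delta\Big).
\end{equation}
The last term contributes at most $\delta'G\delta$ in absolute value. If $S\leq\sum\bar\veps_t^{\,2}$ is the residual sum of squares in the regression of $\bar\veps_{t-1}$ on $\Phi_t$, then
\begin{equation}
\label{ID3}
H_n=\frac{\sqrt{n-d-1}\ \varrho}{\sqrt{1-\varrho^2}}\hspace{1cm}\text{where}\hspace{1cm}\varrho=\frac{\sum\bar\veps_t\bar\veps_{t-1}}{(S\sum\bar\veps_t^{\,2})^{1/2}}.
\end{equation}

\apart{A.1. Proof of Theorem \ref{THM_FAIL}.}

Here $X_t=\veps_t$, and we use optional stopping. By the law of the iterated logarithm, there is a sequence $A_n\rightarrow\infty$ such that, with probability tending to one, $X_1+\cdots+X_t\geq A_n\sqrt t$ for some $t\leq\sqrt n$. Let $\tau$ be the first such date, or $\lfloor\sqrt n\rfloor$ if there is none. Set
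$$
\Phi_t=1\quad\text{if }t\leq\tau,\hspace{1.5cm}\Phi_t=-\sqrt{\tau/n}\,X_{t-1}\quad\text{if }t>\tau.
$$
This sequence is predictable. The variable $a_n=(X_1+\cdots+X_\tau)/\sqrt\tau$ tends to $+\infty$ in probability, and it is $O_P(\sqrt{\log n})$ by a union bound. As $\tau\leq\sqrt n$ is a stopping time, the law of large numbers and second moment bounds give
\begin{align*}
\sum\Phi_t^2&=\tau\,(2+o_P(1)), & \sum\Phi_t\veps_t&=\sqrt\tau\,(a_n+O_P(1)),\\
\sum\Phi_t\veps_{t-1}&=-\sqrt{\tau n}\,(1+o_P(1)), & \sum\Phi_{t-1}\veps_t&=\sqrt\tau\,O_P(\sqrt{\log n}).
\end{align*}
Hence $\delta'G\delta=O_P(\log n)$, and \eqref{ID2} yields
$$
\frac1{\sqrt n}\sum\bar\veps_t\bar\veps_{t-1}=a_n\Big(\frac12+o_P(1)\Big)+O_P(1).
$$
Since $\sum\bar\veps_t^{\,2}/n\rightarrow1$ in probability, the result follows from \eqref{ID1} and \eqref{ID3}. \hfill$\square$

\apart{A.2. Proof of Theorem \ref{THM_NOSIM}.}

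Let $\psi_n$ be the test function and let $\cD$ be a design with nonzero regressors. Under $\cD$, the laws of the sample for the various $(\theta,\rho)$ are equivalent. It is therefore enough to prove that $\psi_n=\alpha$ almost surely. We argue by induction on $n$, the case $n=0$ being trivial.

Let $O$ denote the first $n-1$ observations, let $g$ be the $\cN(0,\sigma^2)$ density, and set
$$
\psi_{n-1}(O)=\int\psi_n(O,0,x)g(x)\,dx.
$$
Considering the designs with $\Phi_n=0$, we see that $\psi_{n-1}$ satisfies the hypothesis for the sample size $n-1$. Thus $\psi_{n-1}=\alpha$ almost surely under $\cD$.

Given a measurable set $A$, modify $\cD$ by replacing $\Phi_n$ with $0$ whenever $(O,\Phi_n)\notin A$. The null rejection probability remains $\alpha$, so that, under $\cD$ and $(\theta,0)$,
$$
\dE\big[\ind_A(O,\Phi_n)(\psi_n-\alpha)\big]=0.
$$
As $A$ is arbitrary, for each $\theta$ we have
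$$
\int\psi_n(O,\Phi_n,x)\,g(x-\theta'\Phi_n)\,dx=\alpha\hspace{1cm}\text{a.s.}
$$
By equivalence of the laws, this holds almost surely for all rational $\theta$ at once, and then for all $\theta$ by continuity. Since $\Phi_n\neq0$, the mean $\theta'\Phi_n$ ranges over $\dR$. The completeness of the Gaussian location family gives $\psi_n=\alpha$ almost surely. \hfill$\square$

\section*{Appendix B}
\begin{center}
{\small PROOFS OF THE RESULTS ON THE BOUNDS}
\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

In this appendix $\rho=0$, so $\veps_t=V_t$. When $G_0$ is invertible, let
$$
M=\sum_{t>n_0}\Phi_t\veps_t\hspace{1cm}\text{and}\hspace{1cm}Q=M'G^{-1}M.
$$
Events involving $Q$ are understood to include the invertibility of $G_0$. If $G_1$ is also invertible, then $\wh N_j-N_j=-\Delta_j'G_1^{-1}M$, and the Cauchy-Schwarz inequality gives
\begin{equation}
\label{CS}
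\max_{0\leq j\leq\nu}|\wh N_j-N_j|\leq r\sqrt{Q/\Lambda},\hspace{1cm}|\wh s-s|\leq r\sqrt{Q/\Lambda}.
\end{equation}
We also need a pathwise bound on $r$. Let $K^*\leq1$ be the largest budget with which a block enters its last date. The inequality $|R|^2\leq K$ shows that $\|\Delta_j\|_0\leq\sqrt{K^*}(\kappa^{-1/2}+\max_t\|\Phi_t\|_0)$. With $\chi=1+\mathrm{tr}(G_1^{-1}G_0)$, we have $G_0\leq G\leq\chi G_1$, whence $G_1^{-1}GG_1^{-1}\leq\chi^2G_0^{-1}$. Consequently, if $\wt v>0$,
\begin{equation}
\label{RBOUND}
r\leq\chi\sqrt{\Lambda K^*}\Big(\kappa^{-1/2}+\max_{t\leq n}\|\Phi_t\|_0\Big).
\end{equation}

\apart{B.1. Proof of Theorem \ref{THM_EXACT}.}

Fix real numbers $\lambda_0,\ldots,\lambda_\nu$ and put $a_t=\lambda_jw_t$ for $t\in\cB_j$. By \eqref{UNIT}, the sequence $(a_t)$ is predictable and $\sum a_t^2=\sum\lambda_j^2$. Under (G),
$$
\exp\Big(\mathrm i\sum_{n_0<k\leq t}a_k\veps_k+\frac{\sigma^2}2\sum_{n_0<k\leq t}a_k^2\Big)
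$$
is therefore a bounded martingale with mean one. At $t=n$, this reads
$$
\dE\Big[\exp\Big(\mathrm i\sum_j\lambda_jN_j\Big)\Big]=\exp\Big(-\frac{\sigma^2}2\sum_j\lambda_j^2\Big).
$$
Hence $N_0,\ldots,N_\nu$ are independent $\cN(0,\sigma^2)$ variables and $T_n$ has the Student distribution. Chernoff's bound for the Chi-square distribution gives
$$
\dP(s\leq\sigma/2)\leq\big(e^{3/4}/4\big)^{\nu/2}\leq e^{-\nu/4}.
$$

We control $Q$ by the method of mixtures \cite{APS}. For each $\lambda\in\dR^d$, the variable $\exp(\lambda'M/\sigma-\lambda'G_1\lambda/2)$ has conditional mean one given $\cF_{n_0}$. Integrating with respect to the $\cN(0,G_0^{-1})$ distribution, we find that
$$
\Big(\frac{\det G_0}{\det G}\Big)^{1/2}\exp\Big(\frac Q{2\sigma^2}\Big)
$$
has conditional mean one when $G_0$ is invertible. By Markov's inequality,
\begin{equation}
\label{MIX}
\dP\Big(Q>\sigma^2\Big(\log\frac{\det G}{\det G_0}+2x\Big)\Big)\leq e^{-x}\hspace{1cm}(x>0).
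\end{equation}
In particular, $\dP(Q>\sigma^2\Lambda)\leq e^{-\nu/4}$.

Suppose now that $s>\sigma/2$ and $Q\leq\sigma^2\Lambda$. We may assume that $G_0$ and $G_1$ are invertible, $\wt v>0$ and $r<1/2$, since otherwise $T_n^\pm=\pm\infty$. By \eqref{CS}, both $|\wh N_0-N_0|$ and $|\wh s-s|$ are at most $2rs$. Thus $\wh s>0$ and
$$
|T_n-\wh T_n|\leq\frac{|N_0-\wh N_0|}s+|\wh T_n|\,\frac{|\wh s-s|}s\leq2r\big(1+|\wh T_n|\big).
$$
This proves \eqref{ENCLOSE}, from which \eqref{LEVEL} follows. \hfill$\square$

\apart{B.2. Proof of Theorem \ref{THM_SHARP}.}

The next lemma adapts the usual stability argument for normalized gradient algorithms.

\begin{lem}
\label{LEM_CONTRACT}
Let $W$ be a set of consecutive closing dates of one block, containing neither the first nor the last of them. Assume that $\sum_{t\in W}\varphi_t\varphi_t'$ has trace at most $1$ and smallest eigenvalue at least $\lambda$. Then, over $W$, the budget is multiplied by at most $1-\lambda/4$.
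\end{lem}

\begin{proof}
At a closing date other than the last, $w_t$ is an endpoint of $J_t$, so $|R|^2=K$ after the update. Denote by $R_{t-1}$ the imbalance before date $t\in W$. The endpoints of $J_t$ are then $0$ and
$$
w_t=-\frac{2\varphi_t'R_{t-1}}{1+|\varphi_t|^2}.
$$
As $|\varphi_t|\leq1$, we obtain $|\varphi_t'R_{t-1}|\leq|w_t|$. Let $(R,K)$ be the state before $W$ and let $E=\sum_{t\in W}w_t^2$. By the Cauchy-Schwarz inequality, $|R_{t-1}-R|^2\leq E$ on $W$. Therefore
$$
\lambda K=\lambda|R|^2\leq\sum_{t\in W}(\varphi_t'R)^2\leq2\sum_{t\in W}w_t^2+2E\sum_{t\in W}|\varphi_t|^2\leq4E.
$$
The budget after $W$ is $K-E$, which proves the lemma.
\end{proof}

Let $\ell=\lfloor cn_0/(Cd\kappa)\rfloor$, which is of order $n^{1/3}/\log n$. Outside an event of probability $o(\exp(-n^{3/10}))$, the eigenvalue bounds in (E) hold for the pilot sample, for its complement and for all windows of $\ell$ consecutive dates. We work on this event.

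Let us check that $\wt v>0$ almost surely on it. If $\wt v=0$, then $X_t=\wt\theta'\Phi_t+\wt\pi'\Phi_{t+1}$ for all $t<n_0$, and $\wt\pi'\Phi_1=0$. This can happen when the regressors reproduce the lagged residuals exactly. To cover that case, note that $\wt v$ is used only at tracking dates. We therefore read the exceptions made for $\wt v=0$ in Section 3 as follows, here and in Theorem \ref{THM_SHARP}: \emph{if $G_0$ is invertible and $\wt v=0$, the target $u_t/\sqrt{n\wt v}$ is replaced by $0$, and the weights and bounds are otherwise computed by the general rule.} This amends the convention of Section 3. Property \eqref{UNIT}, inequality \eqref{RBOUND} and the proof of Theorem \ref{THM_EXACT} hold under it without change, and the positivity of $\wt v$ is then not needed.

On each window, $\sum\varphi_t\varphi_t'$ has trace at most $d\kappa C\ell/(cn_0)\leq1$. Its smallest eigenvalue is at least $\kappa c\ell/(Cn_0)$, which is bounded away from zero. The number of disjoint windows to which Lemma \ref{LEM_CONTRACT} applies in each block is of order $m/\ell$, that is, of order $n^{5/12}$. Hence $K^*\leq\exp(-c_1n^{5/12})$ for some $c_1>0$. Moreover, $\chi=O(1)$, $\Lambda=O(\nu)$ and $\|\Phi_t\|_0^2\leq\mathrm{tr}(G_0^{-1}G)=O(\log n)$. By \eqref{RBOUND}, for some $c_2>0$,
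$$
r\leq\exp(-c_2n^{5/12}).
$$
By \eqref{MIX} and the normality of $N_0$ and $N_1$, we also have
$$
Q\leq n\sigma^2\Lambda,\hspace{1cm}|N_0|\leq n\sigma,\hspace{1cm}s\geq\frac{|N_1|}{\sqrt\nu}\geq\sigma\exp(-n^{1/3}),
$$
outside another event of probability $o(\exp(-n^{3/10}))$. Since $5/12>1/3$, the first assertion follows from \eqref{CS} and \eqref{BOUNDS}. The Student density is bounded by $1$, so
$$
\dP(T_n^->q)\geq\alpha-2e^{-\nu/4}-\exp(-n^{1/3})-\exp(-n^{3/10}),
$$
which implies \eqref{SHARP}. \hfill$\square$

\apart{B.3. Proof of Theorem \ref{THM_ROBUST}.}

\begin{lem}
\label{LEM_M}
Along any sequence of models satisfying \textnormal{(M)} and $\rho=0$, we have $s/\sigma\rightarrow1$ in probability and $\dP(Q>\sigma^2\Lambda)\rightarrow0$.
\end{lem}

\begin{proof}
We may take $\sigma=1$. By \eqref{UNIT}, the variables $N_j^2-1$, $1\leq j\leq\nu$, are martingale differences. Rosenthal's inequality \cite{HH} bounds $\dE[N_j^4]$ by a constant depending only on $\mu$. Thus $\dE[(s^2-1)^2]=O(1/\nu)$.

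For $Q$ we use the recursion of Lai and Wei \cite{LW}. Let $S_t=\sum_{k\leq t}\Phi_k\Phi_k'$ and $M_t=\sum_{n_0<k\leq t}\Phi_k\veps_k$, and set $f_t=\Phi_t'S_t^{-1}\Phi_t$ and $b_t=\Phi_t'S_{t-1}^{-1}M_{t-1}$. The Sherman-Morrison formula gives
$$
Q=\sum_{t>n_0}\Big(f_t\veps_t^2+2(1-f_t)b_t\veps_t-(1-f_t)b_t^2\Big).
$$
Since $f_t=1-\det S_{t-1}/\det S_t$, we have $0\leq f_t\leq1$ and $\sum_{t>n_0} f_t\leq\log(\det G/\det G_0)$.

The inequality of Dubins and Savage \cite{DS} states that a locally square-integrable martingale $U$ started at zero satisfies $\dP(U_n\geq x+y\langle U\rangle_n)\leq1/(1+xy)$ for $x,y>0$. Apply it with $x=\nu/4$, first to $2\sum(1-f_t)b_t\veps_t$ with $y=1/4$, then to $\sum f_t(\veps_t^2-1)$ with $y=1/\mu$. Outside an event of probability $O(1/\nu)$, we obtain $Q\leq2\sum f_t+\nu/2\leq\Lambda$.
\end{proof}

Consider any sequence of models as in the theorem. By Lemma \ref{LEM_M} and the last paragraph of B.1, we have $T_n^-\leq T_n$ with probability tending to one.

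Stop the sum defining $N_0$ just before the first date at which $|w_t|>(\log n)^{-1/4}$, if there is one. This date is predictable. Complete the sum with $n$ terms $\sigma\sqrt{K/n}\,\eta_k$, where $K$ is the unspent budget and the $\eta_k$ are auxiliary independent standard normal variables. The result $N_0^*$ equals $N_0$ when the check on the weights is passed. It is the terminal value of a martingale whose conditional variances add up to $\sigma^2$ and whose conditional fourth moments add up to $o(\sigma^4)$. By the martingale central limit theorem \cite{HH}, $N_0^*/\sigma$ converges in distribution to $\cN(0,1)$. As $s/\sigma\rightarrow1$ in probability and $q\rightarrow z_\alpha$, the theorem follows. \hfill$\square$

\section*{Appendix C}
\begin{center}
{\small PROOFS OF THE RESULTS ON THE POWER}
\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}

\apart{C.1. Proof of Theorem \ref{THM_EQUIV}.}

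We compare all the statistics with
$$
L_n=\frac1{\sigma^2\sqrt{n\cI}}\sum_{t=1}^n\zeta_t\veps_t.
$$
By (R2), $\sum\zeta_t^2/n\rightarrow\sigma^2\cI$ in probability and $\max_t\zeta_t^2\prec n^{1/2}$. The martingale central limit theorem shows that $L_n$ converges in distribution to $\cN(0,1)$.

We begin with the pilot estimators. Condition (R2) gives $(\wt\theta-\theta)'G_0(\wt\theta-\theta)\prec1$. Furthermore,
$$
G_0(\wt\pi-\pi)=\sum_{t\leq n_0}\Phi_t\zeta_t-\sum_{t\leq n_0}\Phi_t\Phi_{t-1}'(\wt\theta-\theta).
$$
Since $\|\sum_{t\leq n_0}\Phi_tx_t\|_0^2\leq\sum_{t\leq n_0}x_t^2$ for any real numbers $x_t$, we also have $(\wt\pi-\pi)'G_0(\wt\pi-\pi)\prec1$. Now
$$
u_t-\zeta_t=-(\wt\theta-\theta)'\Phi_{t-1}-(\wt\pi-\pi)'\Phi_t,
$$
so (R1) yields $\sum_{t\leq n}(u_t-\zeta_t)^2\prec1$. Together with (R), this implies
\begin{equation}
\label{USUMS}
\max_{t\leq n}\Big\|\sum_{k\leq t}\Phi_ku_k\Big\|_0\prec1,\hspace{1cm}\max_{t\leq n}\Big|\sum_{k\leq t}u_k^2-\sigma^2\cI t\Big|\prec n^{1/2}.
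\end{equation}
In particular, $|\wt v-\sigma^2\cI|\prec n^{-1/2}$.

Let $\gamma_n$ be the proportion of the $n$ dates that are not tracking dates. It lies between $n_0/n$ and $3n_0/n$. Suppose that the target $u_t/\sqrt{n\wt v}$ were used at every tracking date. By \eqref{USUMS}, the squared imbalance would be $\prec\kappa/n=n^{-1/3}$ uniformly over these dates. The budget would decrease to a value that differs from $\gamma_n$ by a term $\prec n^{-1/2}$. With probability tending to one, the inequality $|R|^2\leq K$ would thus hold throughout. By induction on $t$, the algorithm then does use the target at every tracking date, and leaves the budget $\gamma_n(1+o_P(1))$ for the closing dates.

On this event, the squared weights of $\cB_0$ are uniformly $\prec n^{-1/2}$ at tracking dates and $O_P(1/\log n)$ at closing dates. This proves the assertion on the weights. As $\gamma_n\rightarrow0$, we also obtain
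$$
\sum_{t=1}^n\Big(w_t\ind_{\{t\in\cB_0\}}-\frac{\zeta_t}{\sigma\sqrt{n\cI}}\Big)^2=o_P(1).
$$
The terms are predictable, so Lenglart's inequality gives $N_0=\sigma L_n+o_P(1)$. By (R1) and \eqref{RBOUND}, $\Lambda\prec n^{1/4}$ and $r^2\prec n^{-1/4}$. Lemma \ref{LEM_M} and \eqref{CS} now show that $T_n^\pm=L_n+o_P(1)$.

We turn to the classical statistics. By (R2), $\delta'G\delta\prec1$. Since $\sum\Phi_t\veps_{t-1}=G\pi+\sum\Phi_t\zeta_t$ and $G\delta=\sum\Phi_t\veps_t$, identity \eqref{ID2} gives
$$
\Big|\sum\bar\veps_t\bar\veps_{t-1}-\sum\zeta_t\veps_t\Big|\prec1.
$$
Moreover, $\sum\bar\veps_t^{\,2}/n\rightarrow\sigma^2$ in probability and $\bar\veps_1^{\,2}+\bar\veps_n^{\,2}\prec1$. Finally, $S$ is the residual sum of squares of $\zeta_t-\delta'\Phi_{t-1}$ on $\Phi_t$, so $S/n\rightarrow\sigma^2\cI$ in probability. By \eqref{ID1} and \eqref{ID3}, the last two statistics in \eqref{EQUIV} also equal $L_n+o_P(1)$. \hfill$\square$

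\apart{C.2. Proof of Theorem \ref{THM_POWER}.}

Let $\dP_0$, $\dP_1$ and $\dP_2$ be the laws of the sample under the parameters
$$
(\theta,0),\hspace{1cm}(\theta,h/\sqrt n),\hspace{1cm}(\theta+h\pi/\sqrt n,0).
$$
Under all three, we regard $\veps_t=X_t-\theta'\Phi_t$ and $\zeta_t$ as functions of the sample. The design cancels from the likelihood ratios. Thus
$$
\log\frac{d\dP_1}{d\dP_0}=\frac h{\sigma^2\sqrt n}\sum\veps_t\veps_{t-1}-\frac{h^2}{2\sigma^2n}\sum\veps_{t-1}^2,
$$
which converges under $\dP_0$ to $\cN(-h^2/2,h^2)$. By Le Cam's first lemma \cite{VdV}, $\dP_0$ and $\dP_1$ are mutually contiguous. Hence (R) and the relation $T_n^-=L_n+o_P(1)$ remain true under $\dP_1$.

We have $\pi'G_0\pi\leq\sum(\veps_{t-1}-\zeta_t)^2=O_P(n)$, so that
$$
\frac1n\sum\zeta_t\veps_{t-1}=\frac1n\sum\zeta_t^2+\frac1n\,\pi'\sum\Phi_t\zeta_t=\sigma^2\cI+o_P(1).
$$
Under $\dP_1$, the innovation is $V_t=\veps_t-h\veps_{t-1}/\sqrt n$. Therefore
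$$
L_n=\frac1{\sigma^2\sqrt{n\cI}}\sum\zeta_tV_t+h\sqrt{\cI}+o_P(1)
$$
converges in distribution to $\cN(h\sqrt{\cI},1)$, which proves \eqref{POWER}.

The innovation under $\dP_2$ is $V_t+h\zeta_t/\sqrt n$. Consequently, under $\dP_1$,
\begin{equation}
\label{LR}
\log\frac{d\dP_1}{d\dP_2}=\frac h{\sigma^2\sqrt n}\sum\zeta_tV_t+\frac{h^2}{2\sigma^2n}\sum\zeta_t^2=h\sqrt{\cI}\,L_n-\frac{h^2\cI}2+o_P(1).
\end{equation}
By Le Cam's lemmas, $\dP_1$ and $\dP_2$ are mutually contiguous and $L_n$ converges to $\cN(0,1)$ under $\dP_2$. Let $k=\exp(h\sqrt{\cI}z_\alpha-h^2\cI/2)$ and let $\psi_n^*$ be the indicator of $\{d\dP_1/d\dP_2>k\}$. Its expectation tends to $\alpha$ under $\dP_2$ and to $F(h\sqrt{\cI}-z_\alpha)$ under $\dP_1$. For any test $\psi_n$,
\begin{equation}
\label{NP}
\dE_1[\psi_n^*-\psi_n]-k\,\dE_2[\psi_n^*-\psi_n]=\dE_2\Big[|\psi_n^*-\psi_n|\,\Big|\frac{d\dP_1}{d\dP_2}-k\Big|\Big]\geq0.
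\end{equation}
If $\psi_n$ has local level $\alpha$, then $\limsup\dE_2[\psi_n]\leq\alpha$, and the power bound follows. \hfill$\square$

\apart{C.3. Proof of Theorem \ref{THM_LINEAR}.}

\begin{lem}
\label{LEM_REC}
Let $A$ be a $p\times p$ matrix with spectral radius at most $1$, let $f_t=x'A^ty$, and let $C_p=2p^24^p$. For all $t\geq L\geq p$,
$$
f_t^2\leq\frac{C_p}t\sum_{k=0}^{t-1}f_k^2\hspace{1cm}\text{and}\hspace{1cm}\sum_{k=0}^{t-1}f_k^2\leq\Big(\frac tL\Big)^{C_p}\sum_{k=0}^{L-1}f_k^2.
$$
\end{lem}

\begin{proof}
Let $1\leq\ell\leq t/p$. The coefficients of the characteristic polynomial of $A^\ell$ are bounded by the binomial coefficients. By the Cayley-Hamilton theorem, $f_t^2\leq4^p\sum_{i=1}^pf_{t-i\ell}^2$. When we sum over $\ell$, each index appears at most $p$ times, which gives the first inequality. The second follows by induction on $t$, because $1+C_p/t\leq(1+1/t)^{C_p}$.
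\end{proof}

If all the eigenvalues of $A$ have modulus one, the lemma also applies to $A^{-1}$, that is, backwards in time. From now on $C$ denotes a constant that does not depend on $n$ or on $a\in\dR^d$, and $n$ is large. Let $p$ be the size of $\sA$ and write
$$
a'\Phi_t=m_t+\sum_{j=1}^{t-1}\psi_j'\xi_{t-j},\hspace{0.8cm}m_t=a'\sC\sA^{t-1}Z_0,\hspace{0.8cm}\psi_j'=a'\sC\sA^{j-1}\sB.
$$
Let $v_t=\sum_{j<t}|\psi_j|^2$ and $\Gamma=\dE[G]$. Then $a'\Gamma a=\sum_{t\leq n}(m_t^2+v_t)$ and, by assumption, $|a|^2\leq Ca'\Gamma a/n$. Denote by $m_t^u$ and $\psi_j^u$ the parts of $m_t$ and $\psi_j$ associated with the eigenvalues of modulus one. The remaining parts decay geometrically, and their sums of squares are at most $C|a|^2$.

\medskip\noindent\emph{Step 1: upper bounds.} By Lemma \ref{LEM_REC} and the monotonicity of $(v_t)$, we have $v_n\leq Cv_{\lceil n/2\rceil}\leq Ca'\Gamma a/n$. Apply the lemma to $(m_t^u)$, forwards if $t>n/2$ and backwards otherwise. It gives $(m_t^u)^2\leq Cn^{-1}\sum_{k\leq n}(m_k^u)^2$. Therefore
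\begin{equation}
\label{POINT}
\max_{t\leq n}\dE[(a'\Phi_t)^2]\leq\frac Cn\,a'\Gamma a.
\end{equation}
Every affine function $U$ of the $\xi_t$ satisfies $\dE[U^4]\leq C(\dE[U^2])^2$. Thus $\sum_t\dE[(\Phi_t'\Gamma^{-1}\Phi_t)^2]\leq C/n$, and Markov's inequality gives
\begin{equation}
\label{UPPER}
\mathrm{tr}(\Gamma^{-1}G)=O_P(1),\hspace{1cm}\max_{t\leq n}\Phi_t'\Gamma^{-1}\Phi_t=O_P(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: lower bounds.} We use a block small-ball argument in the spirit of \cite{SMTJR}. Let $W$ be the pilot sample or its complement, and let $G_W$ be the corresponding matrix $G_0$ or $G_1$. Choose in $W$ a number $N=\lfloor(\log n)^2\rfloor$ of disjoint intervals of length $L=\lfloor n_0/N\rfloor$.

Fix $a$ and let $U$ be the sum of the $(a'\Phi_t)^2$ over one interval. Given the past of this interval, the mean of $U$ is at least $\sum_{t\leq L}v_t$, which is at least $nv_n(\log n)^{-C}$ by Lemma \ref{LEM_REC}. The conditional second moment of $U$ is at most $C$ times the square of its conditional mean. The Paley-Zygmund inequality, applied to the successive intervals, gives for some $c>0$
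$$
\dP\big(a'G_Wa<\tfrac12nv_n(\log n)^{-C}\big)\leq e^{-cN}.
$$
With probability tending to one, the quadratic forms $a'G_Wa$ and $nv_n$ have norms bounded by a fixed power of $n$. Since $e^{-cN}$ decays faster than any power of $n$, we may take a union bound over a polynomially fine net of the unit sphere. With probability tending to one, for all $a$,
$$
nv_n\leq(\log n)^Ca'G_Wa+|a|^2.
$$
By Markov's inequality applied to a trace, with probability tending to one we also have $\sum_{t\leq n}(a'\Phi_t-m_t)^2\leq nv_n\log n$ for all $a$. In that case
$$
\sum_{t\in W}m_t^2\leq2a'G_Wa+2nv_n\log n.
$$
Lemma \ref{LEM_REC}, applied to $(m_t^u)$ forwards or backwards, gives
$$
\sum_{t\leq n}m_t^2\leq(\log n)^C\Big(\sum_{t\in W}m_t^2+|a|^2\Big).
$$
Altogether, $a'\Gamma a\leq(\log n)^C(a'G_Wa+|a|^2)$. The last term is absorbed because $|a|^2\leq Ca'\Gamma a/n$. Hence $\Gamma\leq(\log n)^CG_W$ with probability tending to one. With \eqref{UPPER}, this proves (R1). It also allows us to replace $G_0$ by $\Gamma$ in (R2).

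\medskip\noindent\emph{Step 3: the vector $\pi$.} The backward form of Lemma \ref{LEM_REC} gives
\begin{equation}
\label{UNITPART}
\sum_{j\leq p}|\psi_j^u|^2\leq\frac Cn\big(v_n+|a|^2\big).
\end{equation}
Let $\cV$ be the space of vectors $a$ for which $(v_t)$ is bounded. By \eqref{UNITPART} and the Cayley-Hamilton theorem, $\cV$ is the kernel of the linear map $a\mapsto(\psi_1^u,\ldots,\psi_p^u)$. Let $\cS$ be the subspace of $\cV$ on which $m_t\rightarrow0$. The same argument shows that $m_t^u=0$ on $\cS$.

On $\cS$, the quantity $\dE[(V_{t-1}-a'\Phi_t)^2]$ converges to a nonnegative quadratic function of $a$. Let $\pi\in\cS$ be a minimizer and let $\sigma^2\cI$ be the minimum, which is positive by (b). Then
$$
\zeta_t=\dE[\zeta_t]+\sum_{j=1}^{t-1}g_j'\xi_{t-j},\hspace{1cm}\sum_{j\geq1}|g_j|^2=\sigma^2\cI,
$$
where $\dE[\zeta_t]$ and $g_j$ decay geometrically. The linear form $\beta(a)=\sum_{j\geq1}\psi_j'g_j$ vanishes on $\cS$ by the optimality of $\pi$. It also vanishes when $a'\Phi_t$ is deterministic. By (a), it vanishes on $\cV$. Therefore \eqref{UNITPART} and \eqref{POINT} give
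\begin{equation}
\label{BETA}
\beta(a)^2\leq C\sum_{j\leq p}|\psi_j^u|^2\leq\frac C{n^2}\,a'\Gamma a.
\end{equation}

\medskip\noindent\emph{Step 4: partial sums.} It suffices to let $a$ run through a basis that is orthonormal for $\Gamma$. Put $x_t=a'\Phi_t$, so that $\dE[x_t^2]\leq C/n$. The sums $\sum x_k\veps_k$ and $\sum x_{k-1}\veps_k$ are martingales, and their maxima are bounded in $L^2$ by Doob's inequality.

In $\sum x_k\zeta_k$, the contribution of $\dE[\zeta_k]$ is negligible. For fixed $j$ and $k>j$, the variable $x_kg_j'\xi_{k-j}-\psi_j'g_j$ is the sum of
$$
\Big(m_k+\sum_{j<i<k}\psi_i'\xi_{k-i}\Big)g_j'\xi_{k-j},\hspace{1cm}\psi_j'\xi_{k-j}\,g_j'\xi_{k-j}-\psi_j'g_j,
$$
and of the products $\psi_i'\xi_{k-i}\,g_j'\xi_{k-j}$ for $i<j$. As $k$ varies, each of these $j+1$ terms is a martingale difference sequence for a shifted filtration, with $L^2$ norm at most $C|g_j|/\sqrt n$. By Doob's inequality, their total contribution to the maximal partial sum is at most $C\sum_j(j+1)|g_j|<\infty$ in $L^2$. What remains is
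$$
\sum_{k\leq t}\sum_{j<k}\psi_j'g_j=t\beta(a)+O\Big(\sum_{j\geq1}j|\psi_j||g_j|\Big),
$$
which is bounded by \eqref{BETA}. This proves the first part of (R2). The same decomposition with $x_k=\zeta_k/\sqrt n$ proves the second part.

\medskip\noindent\emph{Step 5: condition \textnormal{(E)}.} If $\dE[|\Phi_t|^2]$ is bounded, then $\psi_j^u=0$ for all $a$, and $m_t^u$ is a trigonometric polynomial in $t$. Hence the matrix $G_W$ of any $\ell$ consecutive dates satisfies $\dE[G_W]=\ell\,\Gamma_\infty+O(1)$, uniformly in the position of $W$. The matrix $\Gamma_\infty$ is positive definite by assumption. As a function of $(\xi_t)$, the variable $(a'G_Wa)^{1/2}$ is Lipschitz with constant at most $\sum_j|\psi_j|\leq C|a|$. By Gaussian concentration, for fixed $a$ and $\eta>0$,
$$
\dP\big(|\ell^{-1}a'G_Wa-a'\Gamma_\infty a|>\eta\big)\leq Ce^{-c\ell}.
$$
Polarization over finitely many vectors $a$ gives (E). \hfill$\square$

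\apart{C.4. Proof of Theorem \ref{THM_FIXED}.}

The matrix $\Omega$ defines the long-run second moments of all linear functions of $Y_t$. Let $\theta^*$ be the long-run regression coefficient of $X_t$ on $\Phi_t$, let $e_t=X_t-\theta^{*\prime}\Phi_t$, and let $\pi^*$ be the coefficient of $e_{t-1}$ on $\Phi_t$. Denote by $\sigma_e^2>0$, $b$ and $v$ the long-run means of $e_t^2$, $e_te_{t-1}$ and $(e_{t-1}-\pi^{*\prime}\Phi_t)^2$.

The errors $\wt\theta-\theta^*$, $\wh\theta-\theta^*$, $\bar\theta-\theta^*$ and $\wt\pi-\pi^*$ are all $\prec n^{-1/2}$. Thus $\wh D_n$ converges to $D^*=2(1-b/\sigma_e^2)$. Assume that $b\neq0$. As $b$ is also the long-run mean of $e_t(e_{t-1}-\pi^{*\prime}\Phi_t)$, we have $v>0$. The hypothesis implies (R1), and it implies \eqref{USUMS} with $v$ in place of $\sigma^2\cI$. As in C.1, $r\rightarrow0$ in probability and the targets are used at all tracking dates with probability tending to one.

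The tracking dates therefore contribute $\sqrt n\,(b/\sqrt v+o_P(1))$ to $\wh N_0$. By \eqref{UNIT} and the Cauchy-Schwarz inequality, the closing dates contribute $O_P(\sqrt m)$, and $\wh s=O_P(\sqrt m)$. Since $m=o(n)$, the statistic $\wh T_n$ diverges with the sign of $b$, and so do both bounds. \hfill$\square$

\apart{C.5. Proof of Theorem \ref{THM_NOOPT}.}

Under $(\theta,0)$, we have $X_t=\sqrt2\,y_t+\veps_t$. Under $\cD_i$, moreover, $y_ty_{t-1}=0$ and $2\sum y_t^2=in+O(1)$. Take
$$
\pi=\Big(\frac1{i+1},0\Big)',\hspace{1cm}\zeta_t=\frac{i\,\veps_{t-1}-\sqrt2\,y_{t-1}}{i+1},\hspace{1cm}\cI=\frac i{i+1},
$$
with $y_0=0$, and write $L_n^{(i)}$ for the corresponding $L_n$. Then (R1) holds, the bounds in (R2) hold for the complete sums $t=n$, and $\max_t\zeta_t^2\prec1$. Nothing more was used in the last paragraph of C.1 or in the likelihood calculations of C.2. Hence $H_n=L_n^{(i)}+o_P(1)$ and the stated power is an upper bound. It is attained by the test $\{L_n^{(i)}>z_\alpha\}$, which has local level $\alpha$ by Le Cam's third lemma, because $\sum\Phi_t\zeta_t=o_P(n)$.

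If a sequence $\psi_n$ of local level $\alpha$ attains the bound, the right-hand side of \eqref{NP} tends to zero. The likelihood ratio has a continuous limiting distribution. By \eqref{LR} and contiguity, under $\cD_i$ and $(\theta,0)$,
\begin{equation}
\label{UNIQUE}
\psi_n-\ind_{\{L_n^{(i)}>z_\alpha\}}=o_P(1).
\end{equation}
Durbin's test satisfies \eqref{UNIQUE} as well.

We conclude by a conditional error argument of the kind used for adaptive clinical trials \cite{PH}. Let $A_n^{(i)}$ be the part of $L_n^{(i)}$ that comes from the dates $t\leq n/2$, on which the two designs coincide. By the martingale central limit theorem, $(A_n^{(1)},A_n^{(2)})$ converges in distribution to
$$
(A_1,A_2)=\Big(\frac{U-U'}{\sqrt2},\ \frac{2U-U'}{\sqrt6}\Big),
$$
where $U$ and $U'$ are independent $\cN(0,1/2)$ variables. Under $\cD_i$, the difference $L_n^{(i)}-A_n^{(i)}$ converges jointly to an independent $\cN(0,s_i^2)$ variable, with $s_1^2=1/2$ and $s_2^2=7/12$.

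Let $\cD^*$ follow, after date $n/2$, the design $\cD_i$ for which $(A_n^{(i)}-z_\alpha)/s_i$ is the larger. Set $p_i=F((A_i-z_\alpha)/s_i)$. By \eqref{UNIQUE}, the null rejection probability under $\cD^*$ tends to
$$
\alpha^*=\dE[\max(p_1,p_2)]=\alpha+\tfrac12\dE[|p_1-p_2|],
$$
since $\dE[p_1]=\dE[p_2]=\alpha$. The Gaussian vector $(A_1,A_2)$ is nondegenerate, so $\alpha^*>\alpha$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{APS} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst. 24} (2011).

\bibitem{BJ} Barber, R. F., and Janson, L. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. arXiv:2007.09851.

\bibitem{BPV} Bercu, B., Portier, B., and Vazquez, V. On the asymptotic behavior of the Durbin-Watson statistic for ARX processes in adaptive tracking. arXiv:1204.4677.

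\bibitem{BP} Bercu, B., and Pro\"ia, F. A sharp analysis on the asymptotic behavior of the Durbin-Watson statistic for the first-order autoregressive process. arXiv:1104.3328.

\bibitem{Breusch} Breusch, T. S. Testing for autocorrelation in dynamic linear models. \emph{Australian Economic Papers 17} (1978), 334--355.

\bibitem{CaD} Campbell, B., and Dufour, J.-M. Exact nonparametric tests of orthogonality and random walk in the presence of a drift parameter. \emph{Internat. Econom. Rev. 38} (1997), 151--173.

\bibitem{CoD} Coudin, E., and Dufour, J.-M. Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econom. J. 12} (2009), S19--S49.

\bibitem{DMST} Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. Accurate inference for adaptive linear models. \emph{Proc. 35th Int. Conf. Machine Learning} (2018).

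\bibitem{DS} Dubins, L. E., and Savage, L. J. A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Nat. Acad. Sci. USA 53} (1965), 274--275.

\bibitem{Dufour} Dufour, J.-M. Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics 133} (2006), 443--477.

\bibitem{DT} Dufour, J.-M., and Torr\`es, O. Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. \emph{J. Econometrics 99} (2000), 255--289.

\bibitem{Durbin} Durbin, J. Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \emph{Econometrica 38} (1970), 410--421.

\bibitem{DW} Durbin, J., and Watson, G. S. Testing for serial correlation in least squares regression, I and II. \emph{Biometrika 37} (1950), 409--428, and \emph{38} (1951), 159--178.

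\bibitem{Godfrey} Godfrey, L. G. Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \emph{Econometrica 46} (1978), 1293--1301.

\bibitem{HH} Hall, P., and Heyde, C. C. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Inder} Inder, B. A. An approximation to the null distribution of the Durbin-Watson statistic in models containing lagged dependent variables. \emph{Econometric Theory 2} (1986), 413--428.

\bibitem{KDLMW} Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem{KW} King, M. L., and Wu, P. X. Small-disturbance asymptotics and the Durbin-Watson and related tests in the dynamic regression model. \emph{J. Econometrics 47} (1991), 145--152.

\bibitem{KD} Kiviet, J. F., and Dufour, J.-M. Exact tests in single equation autoregressive distributed lag models. \emph{J. Econometrics 80} (1997), 325--353.

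\bibitem{Konev} Konev, V. V. On one property of martingales with conditionally Gaussian increments and its application in the theory of nonasymptotic inference. \emph{Doklady Math. 94} (2016), 676--680.

\bibitem{LS} Lai, T. L., and Siegmund, D. Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist. 11} (1983), 478--485.

\bibitem{LW} Lai, T. L., and Wei, C. Z. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist. 10} (1982), 154--166.

\bibitem{NW} Nerlove, M., and Wallis, K. F. Use of the Durbin-Watson statistic in inappropriate situations. \emph{Econometrica 34} (1966), 235--238.

\bibitem{Nielsen} Nielsen, B. Order determination in general vector autoregressions. arXiv:math/0702779.

\bibitem{Proia} Pro\"ia, F. Further results on the H-test of Durbin for stable autoregressive processes. arXiv:1203.1871.

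\bibitem{PH} Proschan, M. A., and Hunsberger, S. A. Designed extension of studies based on conditional power. \emph{Biometrics 51} (1995), 1315--1324.

\bibitem{SMTJR} Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. 31st Conf. Learning Theory} (2018).

\bibitem{VdV} van der Vaart, A. W. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
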